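# The Second-Order Capacity Region of Finite-State Wireless Networks with Unknown Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order network optimization describes each client by the mean and the temporal variance of its deliveries. Its existing capacity results assume known channel statistics. This paper determines what a single scheduler can do without them. We consider any communicating finite-state network with an observed state, whose transition law lies in a smooth identifiable family with fixed support and a compact convex parameter set. A performance target is a function of the parameter, and it is achievable if it can be approached arbitrarily closely on average over that set. We characterize the achievable targets exactly. Beyond first-order feasibility there are two obstructions, conservation laws and a Cramér–Rao inequality, and a deficit policy shows that there is no third. For ON-OFF channels, the known condition $\sum_i\sigma_i\ge v$ becomes a Pythagorean inequality in the Fisher metric. For independent Gilbert-Elliott channels, we prove that only solutions of first-order utility maximization can keep $\sum_i\sigma_i=v$. For the same channels with unequal client weights, no scheduler can learn the optimum of the second-order age-of-information (AoI) objective: its average excess cost stays bounded away from zero.

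## I. Introduction

Network utility maximization (NUM) rests on two facts. The achievable throughputs have a simple description, and the best of them can be reached without knowing the channel statistics [5], [6]. Guo, Nakhleh, Hou, Kompella and Kam [1], [2] began a second-order counterpart, which describes client $i$ by the mean $\mu_i$ and the temporal variance $\sigma_i^2$ of its deliveries. They recovered the first fact. Suppose that the total service of Markov ON-OFF channels has mean $m$ and temporal variance $v^2$. Away from the boundary of the throughput region, the only constraint on the variances is then $\sum_i\sigma_i\ge v$. Their variance-weighted-deficit (VWD) policy, however, needs targets computed from the exact statistics. Can a scheduler that must learn the statistics do as well?

In general it cannot, and the loss does not fade with time. When the throughput $\mu_i(\theta)$ depends on an unknown parameter $\theta$, the empirical throughput is an estimator of $\mu_i(\theta)$. Its variance is therefore bounded below by its sensitivity to $\theta$. Means and variances can no longer be chosen separately, and the choices for different channels are coupled.

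We find the exact form of this coupling. The model is any communicating finite-state controlled network with an observed state and a smooth identifiable family of transition laws. It covers observed Markov channels, and also channels that are learned only from acknowledgments. Theorem 1 characterizes the means and covariances that a scheduler can approach on average over $\theta$. For ON-OFF channels, the variance constraint becomes

$$\sum_{i=1}^N\sqrt{\sigma_i^2-\|\nabla\mu_i\|^2}\ \ge\ \sqrt{v^2-\|\nabla m\|^2},$$

where gradients in $\theta$ are measured in the Fisher metric. With known statistics the gradients disappear, and this is the condition of [1]. With unknown statistics, one part of each variance is fixed by the throughput allocation, and only the remainder can be moved between clients.

We then apply the characterization to independent Gilbert-Elliott channels. Every allocation that keeps $\sum_i\sigma_i=v$ turns out to solve an ordinary first-order NUM problem. For the weighted second-order AoI objective of [1], unless all weights are equal, every scheduler has an average excess cost that does not vanish. In a two-client example with a different quadratic cost, unknown statistics raise the optimal cost by an arbitrarily large factor. These results concern temporal variances and objectives built from them, and we make no claim about the exact AoI.

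Section II gives the model and the main theorem. Section III evaluates its conditions for specific channels. Section IV proves the outer bound, and Section V proves the matching inner bound. Section VI derives the price of unknown statistics. Section VII discusses earlier work, and Section VIII concludes.

## II. System Model for Second-Order Optimization with Unknown Statistics

An access point (AP) serves $N$ clients. In slot $t$ it observes a state $x_t$ in a finite set $\mathcal X$ and takes one of finitely many actions $a_t$ available in that state. Write $c_t=(x_t,a_t)$, and let $\mathcal C$ be the set of all state-action pairs. The state moves to $x_{t+1}$, and the clients receive $Z(t)=r(c_t,x_{t+1})\in\mathbb R^N$.

The function $r$, the initial state and the set of allowed transitions $(c,y)$ are known. The network is *communicating*: allowed transitions lead from every state to every other state. A *kernel* is a transition law $Q(y|c)$ that is positive exactly on the allowed transitions.

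The true kernel is $P_\theta$, where $\theta$ is an unknown point of a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. On a neighborhood of $\Theta$, the map $\theta\mapsto P_\theta$ is smooth and injective, with an injective derivative. These assumptions hold throughout. Known statistics correspond to $d=0$.

An integral sign without a variable denotes the average over $\Theta$ under a fixed prior with a continuous positive density. The space $H^1$ consists of the square-integrable functions on $\Theta$ with square-integrable weak derivatives. We use standard facts about it from [16], in particular that two $H^1$ functions have equal gradients almost everywhere (a.e.) on the set where they agree. The letter $C$ denotes constants that depend neither on $\theta$ nor on time.

A policy may be randomized and may use the whole history, but it may not use $\theta$. Let $Y(T)=\sum_{t\le T}Z(t)$ and

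$$\mu_T(\theta)=\frac{\mathbb E_\theta Y(T)}{T},\qquad \Sigma_T(\theta)=\frac{\operatorname{Cov}_\theta Y(T)}{T}.$$

A *profile* is a pair $(\mu,\Sigma)$ of integrable functions on $\Theta$, with values in $\mathbb R^N$ and in the symmetric matrices. We write $\sigma_i^2=\Sigma_{ii}$. For a symmetric matrix $X$, let $|X|_+$ be the positive part of its largest eigenvalue.

**Definition 1 (Second-order capacity region).** A profile is in the region if, for every $\epsilon>0$, some policy has $\limsup_T e_T\le\epsilon$, where

$$e_T=\int\big(|\mu_T-\mu|+|\Sigma_T-\Sigma|_+\big).\tag{1}$$

Averaging prevents a policy from hiding large variances on shrinking sets of parameters, as Hodges' estimator does [13]. Theorem 3 gives an outer bound that uses no averaging.

The region is described by three objects.

*Occupancies.* For a kernel $Q$ and $\rho\in\mathbb R^{\mathcal C}$, put

$$R_Q\rho=\sum_{c,y}\rho(c)Q(y|c)r(c,y),\qquad (B_Q\rho)(y)=\sum_a\rho(y,a)-\sum_c\rho(c)Q(y|c).$$

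Let $A_Q\rho=(B_Q\rho,\sum_c\rho(c))$ and $b=(0,1)$. An *occupancy* of $Q$ is a vector $\rho\ge0$ with $A_Q\rho=b$. Uniformly random actions give a strictly positive occupancy $\bar\rho$ that is smooth in $Q$. A subscript $\theta$ stands for $Q=P_\theta$.

*Information.* Let $\mathcal H_\theta$ be the space of functions $f$ on the allowed transitions with $\sum_yP_\theta(y|c)f(c,y)=0$ for all $c$. Define

$$\langle f,g\rangle_\rho=\sum_{c,y}\rho(c)P_\theta(y|c)f(c,y)g(c,y).$$

The scores $\ell_k=\partial_k\log P_\theta$ belong to $\mathcal H_\theta$. Their Gram matrix $\mathcal I_\theta(\rho)=(\langle\ell_k,\ell_l\rangle_\rho)$ is the Fisher information per slot. It is uniformly positive definite when the entries of $\rho$ are bounded away from zero.

Let $n_t(c)$ count the uses of $c$ in the first $t$ slots, and let $\rho_T=\mathbb E_\theta n_T/T$. For $f\in\mathcal H_\theta$, the sum $M_T(f)=\sum_{t\le T}f(c_t,x_{t+1})$ is a martingale under every policy, and

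$$\mathbb E_\theta[M_T(f)M_T(g)]=T\langle f,g\rangle_{\rho_T}.\tag{2}$$

*Conservation laws.* Let $K_\theta=(R_\theta\ker A_\theta)^\perp$. Since $\bar\rho>0$, this is the set of $u\in\mathbb R^N$ for which the weighted throughput $u\cdot R_\theta\rho$ is the same for all occupancies.

**Lemma 1.** *The map $A_Q$ has constant rank, so its pseudo-inverse $A_Q^+$ is smooth in $Q$. For $u\in K_\theta$, let $(h,\gamma)=(A_\theta^+)^\top R_\theta^\top u$ and*

$$f_u((x,a),y)=u\cdot r((x,a),y)+h(y)-h(x)-\gamma .$$

*Then $f_u\in\mathcal H_\theta$, $|h|+|f_u|\le C|u|$, and*

$$u\cdot Y(T)-\gamma T=M_T(f_u)+h(x_1)-h(x_{T+1}).\tag{3}$$

*Every occupancy $\rho$ of every kernel $Q$ satisfies*

$$u\cdot R_Q\rho-\gamma=\sum_{c,y}\rho(c)\,(Q-P_\theta)(y|c)\,f_u(c,y).\tag{4}$$

*Proof.* The entry of $A_Q^\top(h,\gamma)$ at $c=(x,a)$ is $h(x)-\sum_yQ(y|c)h(y)+\gamma$. Suppose that all entries vanish. Pairing with an occupancy gives $\gamma=0$. The set of maximizers of $h$ is then closed under allowed transitions, so $h$ is constant. Hence the rank is $|\mathcal X|$.

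If $u\in K_\theta$, then $R_\theta^\top u$ lies in the range of $A_\theta^\top$. It therefore equals $A_\theta^\top(h,\gamma)$, which says that $f_u\in\mathcal H_\theta$. The bound follows from compactness, and (3) is a telescoping sum. Finally, the terms in $h$ cancel in $\sum\rho Qf_u$ because $B_Q\rho=0$, while $\sum\rho P_\theta f_u=0$. This gives (4). ∎

Call a tuple $(\mu,J,\Sigma,\rho)$, with $J\in\mathbb R^{N\times d}$, *feasible at $\theta$* if

$$\rho\text{ is an occupancy of }P_\theta\text{ and }\mu=R_\theta\rho,\tag{5}$$

$$u^\top\Sigma u\ge\langle f_u,f_u\rangle_\rho\quad\text{for all }u\in K_\theta,\tag{6}$$

$$\begin{pmatrix}\Sigma&J\\J^\top&\mathcal I_\theta(\rho)\end{pmatrix}\succeq0.\tag{7}$$

For fixed $\theta$, the feasible tuples form a closed convex set, and increasing $\Sigma$ preserves feasibility. When $\mathcal I_\theta(\rho)$ is invertible, (7) means that $\Sigma\succeq\Gamma:=J\mathcal I_\theta(\rho)^{-1}J^\top$.

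A profile is *admissible* if $\mu\in H^1$ and there is a measurable $\rho(\theta)$ such that $(\mu,D\mu,\Sigma,\rho)$ is feasible at a.e. $\theta$.

**Theorem 1 (Main theorem).** *Under the assumptions of this section, a profile is in the second-order capacity region if and only if it is admissible.*

The two directions are Theorems 2 and 4.

## III. The Second-Order Conditions for Specific Channels

### A. ON-OFF Channels

In the model of [1], $x_t$ is an irreducible channel chain that the actions do not affect. It determines which clients are ON, and the AP serves one ON client whenever there is one. We assume that the graph joining two clients when they can be ON together is connected.

Let $m_S$ be the stationary probability that some client in $S$ is ON. Let $m$ and $v^2$ be the mean and the temporal variance of the total service. Define

$$\Lambda(\theta)=\Big\{\mu\ge0:\ \sum_{i\in S}\mu_i\le m_S\text{ for all }S,\ \sum_i\mu_i=m\Big\}.$$

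The state marginal of every occupancy is the stationary law of the channel. Hence $\mathcal I_\theta$ is positive definite and does not depend on $\rho$. Write $\|\nabla g\|^2=\nabla g^\top\mathcal I_\theta^{-1}\nabla g$.

**Lemma 2.** *Let $\mu\in H^1$. At a.e. $\theta$, a feasible tuple $(\mu,D\mu,\Sigma,\rho)$ with $\Sigma_{ii}=\sigma_i^2$ exists if and only if*

$$\mu\in\Lambda(\theta),\qquad\sigma_i\ge\|\nabla\mu_i\|\ \ \forall i,\qquad\sum_i\sqrt{\sigma_i^2-\|\nabla\mu_i\|^2}\ge\sqrt{v^2-\|\nabla m\|^2}.\tag{8}$$

*The tuple can be chosen measurably. Moreover, (8) implies $\sum_i\sigma_i\ge v$, with equality only if*

$$v\,\nabla\mu_i=\sigma_i\,\nabla m\quad\text{for all }i.\tag{9}$$

*Proof.* By the max-flow min-cut theorem, (5) is solvable exactly when $\mu\in\Lambda(\theta)$. We take its solution of least norm. Where $\mu\in\Lambda(\theta)$, we also have $\sum_i\nabla\mu_i=\nabla m$ a.e.

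Service can be shifted between any two clients that are ON together, so $K_\theta$ is spanned by $\mathbf 1$. By (2) and (3), $\langle f_{\mathbf 1},f_{\mathbf 1}\rangle_\rho=v^2$. Differentiating (4) gives $\partial_km=\langle f_{\mathbf 1},\ell_k\rangle_\rho$, so $\|\nabla m\|\le v$.

Conditions (6) and (7) now say that $\Delta=\Sigma-\Gamma$ is positive semidefinite and that $\mathbf 1^\top\Delta\mathbf 1\ge v^2-\|\nabla m\|^2$. The diagonal entries of $\Delta$ are $s_i^2=\sigma_i^2-\|\nabla\mu_i\|^2$, with $s_i\ge0$. Given these entries, the largest value of $\mathbf 1^\top\Delta\mathbf 1$ is $(\sum_is_i)^2$, attained by $\Delta=ss^\top$. This proves the equivalence.

The vectors $(\mathcal I_\theta^{-1/2}\nabla\mu_i,s_i)$ have lengths $\sigma_i$. By (8), their sum has length at least $v$. The triangle inequality and its equality case give the last claim. ∎

### B. Gilbert-Elliott Channels and AoI

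Let the $N\ge2$ channels be independent two-state chains. Channel $i$ turns OFF with probability $p_i$ and ON with probability $q_i$. The parameter $\theta=(p_i,q_i)_{i\le N}$ ranges over a closed box in $(0,1)^{2N}$ with nonempty interior. Here $m_S=1-\prod_{i\in S}p_i/(p_i+q_i)$. For nonempty $S$, put

$$\omega_S=\prod_{i\in S}(1-p_i-q_i),\qquad \chi_S=(1-m)^2\,\frac{1+\omega_S}{1-\omega_S}\prod_{i\in S}\frac{q_i}{p_i}>0.$$

**Lemma 3.** *For these channels, $v^2=\sum_{S\ne\emptyset}\chi_S$ and $\|\nabla m\|^2=\sum_i\chi_{\{i\}}$.*

*Proof.* As in [1], the indicator that all channels are OFF has lag-$k$ covariance

$$(1-m)^2\Big[\prod_i\Big(1+\frac{q_i}{p_i}(1-p_i-q_i)^{|k|}\Big)-1\Big].$$

Expanding the product and summing over $k\in\mathbb Z$ gives $v^2$. The matrix $\mathcal I_\theta$ is diagonal. Its entry for $p_i$ is $q_i/[(p_i+q_i)p_i(1-p_i)]$, and its entry for $q_i$ is obtained by exchanging $p_i$ and $q_i$. The derivatives of $\log(1-m)$ in $p_i$ and $q_i$ are $q_i/[p_i(p_i+q_i)]$ and $-1/(p_i+q_i)$. Substitution gives the second formula. ∎

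Thus only the terms with $|S|\ge2$ can be distributed freely among the clients.

Up to an additive constant, the second-order model of weighted AoI in [1] is

$$F_{\rm AoI}(\mu,\sigma)=\sum_i\frac{\alpha_i}{2}\Big(\frac{\sigma_i^2}{\mu_i^2}+\frac1{\mu_i}\Big),\qquad\alpha_i>0,\tag{10}$$

with value $+\infty$ if some $\mu_i=0$. Its optimum under known statistics, denoted by $F^*(\theta)$, is the minimum over $\mu\in\Lambda(\theta)$ and $\sum_i\sigma_i\ge v$. The function $F^*$ is bounded on $\Theta$.

### C. Channels Learned from Acknowledgments

In the model of Wang and Hou [3], the AP schedules $N_0$ clients per slot, where $1\le N_0<N$. A transmission to client $j$ succeeds independently with probability $p_j$. We take $\theta=(p_j)$ in a box inside $(0,1)^N$, and we let the state be the set of successes in the previous slot. Then $\mathcal I_\theta(\rho)$ is diagonal with entries $\mu_j/[p_j^2(1-p_j)]$. The conditions on the means and variances become

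$$0\le\mu_i\le p_i,\qquad\sum_i\frac{\mu_i}{p_i}=N_0,\qquad\sigma_i^2\ge\sum_j\frac{p_j^2(1-p_j)}{\mu_j}\Big(\frac{\partial\mu_i}{\partial p_j}\Big)^2,$$

where $0/0=0$ and $z/0=\infty$ for $z>0$.

These are (5) and (7), and (6) follows from them. Indeed, $K_\theta$ is spanned by $u=(1/p_i)$, and differentiating the equality constraint gives $u\cdot\partial_j\mu=\mu_j/p_j^2$. Hence (7) yields $u^\top\Sigma u\ge\sum_j\mu_j(1-p_j)/p_j^2=\langle f_u,f_u\rangle_\rho$.

In particular, wherever some throughput responds to $p_j$, client $j$ must be scheduled in a positive fraction of all slots.

## IV. An Outer Bound with Unknown Statistics

The outer bound also covers policies that are tuned to the horizon.

**Theorem 2.** *Suppose that the error (1) tends to zero along some sequence of policies and horizons $T_k\to\infty$. Then $(\mu,\Sigma)$ is admissible.*

We first prove finite-horizon versions of (5)–(7), and then pass to the limit.

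**Lemma 4.** *Under every policy, $\mu_T=R_\theta\rho_T$, $|A_\theta\rho_T-b|\le2/T$, and*

$$|u^\top\Sigma_Tu-\langle f_u,f_u\rangle_{\rho_T}|\le C|u|^2/\sqrt T\qquad(u\in K_\theta).$$

*If $V$ is a vector-valued function of the first $T$ transitions and $g(\theta)=\mathbb E_\theta V$, then*

$$\begin{pmatrix}\operatorname{Cov}_\theta V&Dg\\Dg^\top&T\,\mathcal I_\theta(\rho_T)\end{pmatrix}\succeq0.\tag{11}$$

*In particular, $(D\mu_T,\Sigma_T,\rho_T)$ satisfies (7).*

*Proof.* The first identity follows by conditioning on $c_t$. The second claim holds because the visits to a state and the transitions into it differ only at the two ends of the path. The third follows from (2) and (3).

The probability of a path is a product of factors $P_\theta$ and policy factors, and the policy factors do not involve $\theta$. Its logarithmic derivative is therefore $M_T(\ell_k)$, so $\partial_kg=\mathbb E_\theta[VM_T(\ell_k)]$. The matrix in (11) is thus the covariance matrix of $(V,M_T(\ell_1),\dots,M_T(\ell_d))$. Taking $V=Y(T)$ gives the last claim. ∎

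We use the theorem of Komlós [14]. Every sequence bounded in $L^1$ has a subsequence whose running averages converge a.e. to an integrable function, and every further subsequence has the same property and limit.

**Lemma 5.** *Let $(\mu^k,\Sigma^k,\rho^k)$ be the values of $(\mu_T,\Sigma_T,\rho_T)$ for a sequence of policies and horizons $T_k\to\infty$. Assume that $\sup_k\int\operatorname{tr}\Sigma^k<\infty$. Then there are an admissible profile $(\mu,\Sigma^*)$ and a subsequence along which, a.e., $\mu^k\to\mu$ and the running averages of $\Sigma^k$ tend to $\Sigma^*$.*

*Proof.* The $2\times2$ minors of (7) give $|D\mu^k|^2\le C\operatorname{tr}\Sigma^k$, so $\mu^k$ is bounded in $H^1$. By Rellich's theorem, a subsequence converges to some $\mu$ both a.e. and weakly in $H^1$.

Apply the Komlós theorem to $(D\mu^k,\Sigma^k,\rho^k)$. The running averages of $D\mu^k$ converge weakly to $D\mu$, so this is also their a.e. limit. For fixed $\theta$, the relations in Lemma 4 are preserved by averaging, and their error terms tend to zero. The limit therefore satisfies (5)–(7). ∎

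*Proof of Theorem 2.* We have $\Sigma^k\preceq\Sigma+\epsilon_k\mathrm{Id}$ for functions $\epsilon_k\ge0$ with $\int\epsilon_k\to0$. Lemma 5 applies, and its limit mean is $\mu$. The running averages of $\epsilon_k$ tend to zero in $L^1$, so $\Sigma^*\preceq\Sigma$ a.e. Hence $(\mu,\Sigma)$ is admissible. ∎

The definition in [1] treats one channel law at a time. The same conditions are necessary for meeting a target exactly in that sense, with no uniformity or smoothness assumed.

**Theorem 3.** *Let $\Omega\subseteq\Theta$, $\mu$ and $\sigma$ be measurable. Suppose that one policy satisfies*

$$\limsup_{T\to\infty}\frac1T\,\mathbb E_\theta\big(Y_i(T)-T\mu_i(\theta)\big)^2\le\sigma_i^2(\theta)<\infty\quad\text{for all }i\tag{12}$$

*at every $\theta\in\Omega$. Then $\Omega$ is a countable union of measurable sets $\Omega_j$, on each of which $\mu$ agrees with a Lipschitz function on $\mathbb R^d$. At a.e. $\theta\in\Omega_j$, there is a feasible tuple $(\mu,J,\Sigma,\rho)$ in which $J$ is the derivative of that function and $\Sigma_{ii}\le\sigma_i^2$.*

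*Proof.* Let $\tilde\Sigma_T(\theta)\succeq\Sigma_T(\theta)$ be the second-moment matrix of $(Y(T)-T\mu(\theta))/\sqrt T$. Put $\Omega_j=\{\theta\in\Omega:\sup_T\operatorname{tr}\tilde\Sigma_T\le j\}$.

*Lipschitz property.* Take $\theta,\theta'\in\Omega_j$. The relative entropy between the laws of the first $T$ transitions is at most $CT|\theta-\theta'|^2$. For nearby points, choose $T$ to be a small constant times $|\theta-\theta'|^{-2}$, rounded down. By Pinsker's inequality, the total variation distance is then at most $1/2$.

The event $|Y(T)-T\mu(\theta)|\le3\sqrt{jT}$ has probability at least $8/9$ under $\theta$, and likewise for $\theta'$. The two events therefore intersect, which gives $|\mu(\theta)-\mu(\theta')|\le6\sqrt{j/T}$. Since $\mu$ is bounded, it is Lipschitz on $\Omega_j$. Extend it to a Lipschitz function on $\mathbb R^d$.

*Localization.* By the theorems of Egorov and Lusin, almost all of $\Omega_j$ is covered by countably many compact sets $\Omega'$ with two properties. The bound (12) is approached uniformly on $\Omega'$, and both $\sigma$ and the orthogonal projection onto $K_\theta$ are continuous on $\Omega'$. Let $\theta_0$, in the interior of $\Theta$, be a density point of such a set at which the extension has a derivative $J$. Almost every point of $\Omega_j$ is of this kind.

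Fix $L>0$ and a smooth, compactly supported probability density $\kappa$ on $\mathbb R^d$. Put $\theta_z=\theta_0+z/\sqrt T$. Call $z\in\operatorname{supp}\kappa$ *good* if $\theta_z\in\Omega'$. The measure of the remaining $z$ tends to zero. Define

$$V_0=\frac{Y(T)-T\mu(\theta_0)}{\sqrt T},\qquad V=V_0\,1\{|V_0|\le L\},\qquad g(z)=\mathbb E_{\theta_z}V.$$

For good $z$, the second-moment matrix of $V_0$ about $\sqrt T(\mu(\theta_z)-\mu(\theta_0))=Jz+o(1)$ is $\tilde\Sigma_T(\theta_z)$. Chebyshev's inequality therefore gives a constant $C'$, independent of $T$ and $L$, such that

$$|g(z)-Jz|\le\sqrt j+C'/L+o(1),\qquad\operatorname{Cov}_{\theta_z}V\preceq\tilde\Sigma_T(\theta_z)+(C'/L^2)\,\mathrm{Id}.$$

*Passing to the limit.* Let $(\Sigma,\rho)$ be a limit point, as $T\to\infty$, of the integral of $\kappa(z)(\tilde\Sigma_T,\rho_T)(\theta_z)$ over the good $z$. Then $\Sigma_{ii}\le\sigma_i^2(\theta_0)$. Lemma 4 gives (5) at $\theta_0$. It also gives (6): apply it to the projection of $u\in K_{\theta_0}$ onto $K_{\theta_z}$, and use that the formula for $f_u$ is continuous in $(\theta,u)$.

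In the variable $z$, the matrix (11) has blocks $\operatorname{Cov}V$, $D_zg$ and $\mathcal I_{\theta_z}(\rho_T)$. Integrate it against $\kappa$, and note that

$$\int\kappa\,D_zg\,dz=J-\int(g(z)-Jz)\nabla\kappa^\top dz.$$

The points that are not good contribute $o(1)$ to the last integral and to the diagonal blocks, because $|V|\le L$. Let $T\to\infty$ along the chosen subsequence, and then let $L\to\infty$. We obtain (7) for a matrix within $\sqrt j\int|\nabla\kappa|\,dz$ of $J$. Finally, dilate $\kappa$ so that this bound tends to zero, and take a limit point of the bounded pairs $(\Sigma,\rho)$. ∎

## V. Scheduling Policy with a Matching Inner Bound

**Theorem 4.** *Every admissible profile is in the second-order capacity region. Deterministic policies that do not know the horizon suffice.*

Conditions (6) and (7) were derived separately, so one might expect their costs to add. Theorem 4 shows that a covariance only has to exceed each of them. We first give a policy that implements any smooth rule for choosing occupancies, and then construct the rule.

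A *plan* is a smooth map $\varphi$ that assigns a strictly positive occupancy of $Q$ to every kernel $Q$ near $\{P_\theta:\theta\in\Theta\}$. It is also defined for kernels outside the model, and this freedom is what will distribute the variance. Let $\Phi(Q)=R_Q\varphi(Q)$. Fix a compact neighborhood $\mathcal U$ of the model inside the domain of $\varphi$. Let $\beta>0$ be the smallest entry of $\varphi$ on $\mathcal U$.

Let $n_t(c,y)$ count the transitions from $c$ to $y$, and let $\hat P_t(y|c)=n_t(c,y)/n_t(c)$. Put $\hat\varphi_t=\varphi(\hat P_t)$ if $\hat P_t$ is defined and lies in $\mathcal U$. Otherwise let $\hat\varphi_t$ be uniform on $\mathcal C$.

The *hindsight deficit* of $c$ is $t\hat\varphi_t(c)-n_t(c)$. It measures the shortfall as if the current estimate had been in force from the first slot. In slot $t+1$, the *hindsight-deficit (HD) policy* takes the available action with the largest deficit relative to $\hat\varphi_t$. Equivalently, it minimizes $n_t(x,a)/\hat\varphi_t(x,a)$, breaking ties in a fixed order.

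Fix $\theta$, and write $P=P_\theta$, $\rho=\varphi(P)$ and $W_t(c,y)=n_t(c,y)-n_t(c)P(y|c)$.

**Lemma 6.** *Under the HD policy, for all large $T$ and uniformly in $\theta$, the following hold with probability at least $1-T^{-4}$:*

$$|n_T-T\rho|+|W_T|\le C\sqrt T\log T,\qquad|n_T-T\varphi(\hat P_T)|\le CT^{1/4}\log^2T.$$

*Proof.* Put $\lambda=\log T$. Generate the successive outcomes of each pair $c$ from its own i.i.d. sequence. Apply Hoeffding's inequality to every interval among the first $T$ terms of these sequences. Outside an event of probability $CT^2e^{-2\lambda^2}\le T^{-4}$,

$$|W_t-W_s|\le C\lambda\sqrt{t-s}\qquad(0\le s\le t\le T).\tag{13}$$

We assume (13) from now on. For a vector $z\in\mathbb R^{\mathcal C}$, write $z(x)=\sum_az(x,a)$.

*Step 1: all counts grow linearly.* Applying the selection rule at the last use of $(x,a)$ gives $n_t(x,a')\ge\beta(n_t(x,a)-1)$ for every $a'$. For every allowed transition $(c,y)$, (13) gives $n_t(y)\ge P(y|c)n_t(c)-C\lambda\sqrt t$.

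Some pair has count at least $t/|\mathcal C|$, and the network is communicating. Following a path from that pair shows that $n_t(c)\ge t/C-C\lambda\sqrt t$ for all $c$. Hence, for large $T$,

$$n_t(c)\ge t/C,\qquad|\hat P_t-P|\le C\lambda/\sqrt t,\qquad\hat P_t\in\mathcal U\qquad(\sqrt T\le t\le T).\tag{14}$$

*Step 2: two inequalities.* Let $\pi_Q(a|x)=\varphi(Q)(x,a)/\varphi(Q)(x)$. A minimum of ratios is at most the ratio of the sums. So if $(x,a)$ is used in slot $s+1$, with $\sqrt T\le s<T$, then

$$n_s(x,a)\le n_s(x)\,\pi_{\hat P_s}(a|x).\tag{15}$$

Also, if $Q\in\mathcal U$ and $\sum_cz(c)=t$, then

$$|z-t\varphi(Q)|\le C\Big(|B_Qz|+\max_{x,a}\big[z(x,a)-z(x)\pi_Q(a|x)\big]\Big).\tag{16}$$

To see this, note that the brackets sum to zero over $a$, so their maximum controls their absolute values. The linear map sending $z$ to its sum, to $B_Qz$ and to the brackets is injective, because the chain driven by $\pi_Q$ is irreducible. Its left inverse is bounded uniformly on the compact set $\mathcal U$. Applying this to $z-t\varphi(Q)$ gives (16).

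*Step 3: a coarse bound.* Fix $t\le T$ and $(x,a)$. Either $n_t(x,a)\le\sqrt T+1$, or (14) and (15) apply at the last use of $(x,a)$ up to slot $t$. In both cases,

$$n_t(x,a)-n_t(x)\pi_P(a|x)\le C\lambda\sqrt T.$$

By (13), also $|B_Pn_t|\le C\lambda\sqrt T$. Hence (16) gives

$$|n_t-t\rho|\le C\lambda\sqrt T\qquad(t\le T).\tag{17}$$

*Step 4: a fine bound.* Let $s+1\le T$ be the last slot in which $(x,a)$ is used. Since $n_T(x,a)-n_s(x,a)=1$ and $\rho\ge\beta$, (17) gives $T-s\le C\lambda\sqrt T$. Now $\hat P_t-P=W_t/n_t$, so (13) and (14) yield

$$|\hat P_T-\hat P_s|\le C\Big(\frac{\lambda\sqrt{T-s}}{T}+\frac{\lambda\sqrt T\,(T-s)}{T^2}\Big)\le C\lambda^2T^{-3/4}.$$

By (15), $n_T(x,a)-n_T(x)\pi_{\hat P_T}(a|x)\le C\lambda^2T^{1/4}$. Counting entrances and exits gives $|B_{\hat P_T}n_T|\le2$. Applying (16) with $Q=\hat P_T$ finishes the proof. ∎

The directions in which the kernel $P$ can be perturbed are the entrywise products $P\odot f$ with $f\in\mathcal H_\theta$. Define $\psi_i\in\mathcal H_\theta$ by

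$$\langle\psi_i,f\rangle_\rho=D\Phi_i(P)[P\odot f]\quad\text{for all }f\in\mathcal H_\theta.\tag{18}$$

Let $\Sigma^\varphi(\theta)$ be the Gram matrix of $\psi_1,\dots,\psi_N$.

**Theorem 5.** *Under the HD policy for a plan $\varphi$, $Y(T)/T\to\Phi(P_\theta)$ almost surely. Uniformly in $\theta$, the vector $(Y(T)-T\Phi(P_\theta))/\sqrt T$ has mean tending to zero and covariance tending to $\Sigma^\varphi(\theta)$.*

*Proof.* On the event of Lemma 6, we have exactly $Y(T)=R_{\hat P_T}n_T$. Hence

$$Y(T)=T\Phi(\hat P_T)+O(T^{1/4}\log^2T).$$

On the same event, $T(\hat P_T-P)(y|c)=W_T(c,y)/\rho(c)+O(\log^2T)$. Also $\sum_{c,y}\psi_i(c,y)W_T(c,y)=M_T(\psi_i)$. Taylor's formula and (18) therefore give

$$Y_i(T)-T\Phi_i(P)=M_T(\psi_i)+O(T^{1/4}\log^2T).$$

Off that event all terms are $O(T)$, so the same error bound holds in $L^2$. Lemma 6 also gives $\rho_T\to\rho$ uniformly. The claims about moments now follow from (2). Almost sure convergence follows from Lemma 6 and the Borel–Cantelli lemma. ∎

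It remains to turn an admissible profile into a plan. The occupancy of an admissible profile is only measurable, and the dimension of $K_\theta$ may vary with $\theta$. The next two lemmas handle both difficulties.

**Lemma 7.** *Every admissible profile is an $L^1$ limit of admissible profiles whose occupancies are smooth and strictly positive on a neighborhood of $\Theta$.*

*Proof.* For large $C$, the profile $(R_\theta\bar\rho,C\,\mathrm{Id})$ is admissible with occupancy $\bar\rho$. By convexity we may mix in a small amount of it, and so assume that $\rho$ is bounded away from zero.

Let $\kappa$ be a smooth probability density supported in the interior of $\Theta$. For $0<\delta<1/2$, define

$$g^\delta(\theta)=\int\kappa(z)\,g((1-\delta)\theta+\delta z)\,dz.$$

This function is smooth on a neighborhood of $\Theta$. As $\delta\to0$, it converges to $g$ in $L^2$ if $g\in L^2$, and in $H^1$ if $g\in H^1$.

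We use Friedrichs' commutator argument [15]. For a smooth matrix function $X(\theta)$, we claim that

$$X\rho^\delta-(X\rho)^\delta\to0\quad\text{uniformly and in }H^1.\tag{19}$$

The left side equals

$$\int\delta^{-d}\kappa\Big(\frac{w-(1-\delta)\theta}{\delta}\Big)\big(X(\theta)-X(w)\big)\rho(w)\,dw.$$

On the support of the integrand, $|X(\theta)-X(w)|\le C\delta$. Since $\rho$ is bounded, this gives uniform convergence. It also shows that the derivative in $\theta$ is bounded by

$$C\int(\kappa+|\nabla\kappa|)(z)\,|\rho((1-\delta)\theta+\delta z)|\,dz.$$

As operators acting on $\rho$, these expressions are therefore uniformly bounded from $L^2$ to $H^1$. They tend to zero on smooth functions, which are dense in $L^2$. This proves (19).

Apply (19) with $X=A_\theta$ and $X=R_\theta$, recalling that $A_\theta\rho=b$ and $R_\theta\rho=\mu\in H^1$. It follows that

$$\rho_\delta=\rho^\delta-A_\theta^+(A_\theta\rho^\delta-b)$$

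is a smooth occupancy, bounded away from zero uniformly for small $\delta$. Moreover, $\rho_\delta\to\rho$ in $L^2$ and $\mu_\delta:=R_\theta\rho_\delta\to\mu$ in $H^1$.

The matrices $\mathcal I_\theta(\rho_\delta)^{-1}$ are bounded and converge in measure. Hence $\Gamma_\delta=D\mu_\delta\,\mathcal I_\theta(\rho_\delta)^{-1}D\mu_\delta^\top$ tends to $\Gamma$ in $L^1$. Put

$$\Sigma_\delta=\Sigma+\big(|\Gamma_\delta-\Gamma|_++C|\rho_\delta-\rho|\big)\mathrm{Id}.$$

This matrix satisfies (7) for $(D\mu_\delta,\rho_\delta)$. It satisfies (6) because $|f_u|\le C|u|$, and it tends to $\Sigma$ in $L^1$. ∎

**Lemma 8.** *Let $(\mu,\Sigma)$ be admissible with an occupancy $\rho$ that is smooth and strictly positive near $\Theta$. For every $\epsilon>0$, there is a plan with $\varphi(P_\theta)=\rho(\theta)$ and $\int|\Sigma^\varphi-\Sigma|_+\le4\epsilon$.*

*Proof.* *A family of plans.* By the tubular neighborhood theorem, there is a smooth map $\vartheta$ on the kernels near the model with $\vartheta(P_\theta)=\theta$. Let $\Pi_Qz=z-A_Q^+(A_Qz-b)$. For any smooth matrix function $G$, put

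$$\varphi(Q)=\Pi_Q\big[\rho(\vartheta)+G(\vartheta)(Q-P_\vartheta)\big],\qquad\vartheta=\vartheta(Q).$$

On a small enough neighborhood of the model this is a plan, and $\varphi(P_\theta)=\rho(\theta)$. Let $\Phi^0$ and $\psi^0$ correspond to $G=0$. Since $Q-P_\vartheta$ vanishes on the model,

$$D\Phi(P_\theta)-D\Phi^0(P_\theta)=R_\theta(\mathrm{Id}-A_\theta^+A_\theta)\;G(\theta)\;(\mathrm{Id}-DP_\theta\,D\vartheta).\tag{20}$$

Thus $\Sigma^\varphi(\theta)=\Psi(\theta,G(\theta))$ for a continuous function $\Psi$, and no derivative of $G$ appears.

The factor to the left of $G$ in (20) maps onto $K_\theta^\perp$. The factor to its right is a projection whose kernel is spanned by the $P_\theta\odot\ell_k$. By choosing $G(\theta)$, we can therefore make (20) any linear map into $K_\theta^\perp$ that vanishes on these directions.

*The choice at one parameter.* Fix $\theta$ at which (5)–(7) hold. Differentiating $\Phi^0(P_\theta)=\mu(\theta)$ gives $\langle\psi_i^0,\ell_k\rangle_\rho=\partial_k\mu_i$. Differentiating (4) along the plan gives $u\cdot\psi^0=f_u$ for $u\in K_\theta$.

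Split $\psi^0=\psi^\parallel+\psi^\perp$ into its projection on the span of the scores and the remainder. The Gram matrix of $\psi^\parallel$ is $\Gamma$. By (7), the matrix $\Delta=\Sigma-\Gamma+\epsilon\,\mathrm{Id}$ is positive definite. By (6),

$$\langle u\cdot\psi^\perp,u\cdot\psi^\perp\rangle_\rho=\langle f_u,f_u\rangle_\rho-u^\top\Gamma u\le u^\top\Delta u\qquad(u\in K_\theta).$$

For $u\in\mathbb R^N$, let $u'$ be its orthogonal projection onto $K_\theta$ in the inner product given by $\Delta$. Define $\psi$ by

$$u\cdot\psi=u\cdot\psi^\parallel+u'\cdot\psi^\perp.$$

The difference $\psi-\psi^0$ is orthogonal to the scores, and $u\cdot(\psi-\psi^0)=0$ for $u\in K_\theta$. By (18) and (20), some matrix $G$ produces $\psi$. For this matrix and every $u$,

$$u^\top\Psi(\theta,G)u\le u^\top\Gamma u+u'^\top\Delta u'\le u^\top(\Gamma+\Delta)u=u^\top\Sigma u+\epsilon|u|^2.$$

*A smooth choice.* Take a dense sequence of matrices $G_j$. For a.e. $\theta$, there is a first index $j(\theta)$ with $\Psi(\theta,G_j)\preceq\Sigma(\theta)+2\epsilon\,\mathrm{Id}$, and this index is measurable. Set $G(\theta)=G_{j(\theta)}$ if $j(\theta)\le j_0$, and $G(\theta)=0$ otherwise. Since $\Psi(\cdot,0)$ is bounded and $\Sigma\succeq0$, a large $j_0$ gives $\int|\Psi(\theta,G(\theta))-\Sigma|_+\le3\epsilon$.

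This $G$ is an a.e. limit of uniformly bounded smooth functions. By dominated convergence, one of them gives an integral of at most $4\epsilon$. ∎

*Proof of Theorem 4.* Approximate the profile by Lemma 7, choose a plan by Lemma 8, and run its HD policy. By Theorem 5, $\limsup_Te_T$ can be made arbitrarily small. ∎

This completes the proof of Theorem 1. It also solves the optimization problem over a prior.

**Corollary 1.** *Let $F(\mu,\Sigma)=F_0(\mu)+\sum_iw_i(\mu)\Sigma_{ii}$, where $F_0$ is continuous and the $w_i$ are continuous and positive. Then*

$$\lim_{T\to\infty}\ \inf_{\rm policies}\int F(\mu_T,\Sigma_T)=\min_{(\mu,\Sigma)\ {\rm admissible}}\int F(\mu,\Sigma).$$

*The right side is a convex program if $F_0$ is convex and the $w_i$ are constant.*

*Proof.* By Theorem 4 and dominated convergence, the upper limit on the left is at most the cost of each admissible profile. Now take policies and horizons that approach the lower limit. The means are bounded, so the $w_i$ are bounded away from zero and Lemma 5 applies. Fatou's lemma, applied to the running averages of $F(\mu^k,\Sigma^k)$, shows that the admissible profile $(\mu,\Sigma^*)$ costs no more than the lower limit. ∎

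## VI. The Price of Unknown Statistics

### A. Minimal Total Variance Forces First-Order NUM

With known statistics, every interior throughput vector can be combined with every positive split of $v$ [1]. With unknown statistics, very few combinations remain.

**Theorem 6.** *Consider the Gilbert-Elliott channels of Section III-B. Suppose that a profile in the region has $\sum_i\sigma_i=v$ a.e. Then there are nondecreasing functions $g_i$, with $\sum_ig_i(z)=z$, such that*

$$\mu_i=g_i(m),\qquad\sigma_i=g_i'(m)\,v\qquad\text{a.e.}\tag{21}$$

*Moreover, there are increasing, strictly concave utilities $U_i$ on $[0,1]$, independent of $\theta$, such that $\mu(\theta)$ maximizes $\sum_iU_i(\mu_i)$ over $\Lambda(\theta)$ for a.e. $\theta$. Conversely, any such functions $g_i$ with $(g_i(m))_i\in\Lambda(\theta)$ on $\Theta$ give, through (21), the means and variances of a profile in the region.*

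*Proof.* By Theorem 1 and (9), $\nabla\mu_i=(\sigma_i/v)\nabla m$ a.e. This gradient is bounded, so $\mu_i$ has a Lipschitz version. Since $\nabla m\ne0$, we can use $m$ as a local coordinate. Locally, $\mu_i$ is then a function of $m$ alone, with derivative $\sigma_i/v\ge0$.

The level sets of $m$ in the open box are connected. Indeed, the map $\theta\mapsto(\log\frac{p_i}{p_i+q_i})_i$ is open, has convex fibers, and maps onto an open box. The level sets of $m$ are the preimages of hyperplane sections of that box. The local functions therefore agree, which proves (21).

Extend each $g_i$ continuously to $\mathbb R$ with slope $1/N$. Let $g_i^*$ be the convex conjugate of an antiderivative of $g_i$. It is finite and strictly convex, and $z\mapsto mz-g_i^*(z)$ is maximized at $g_i(m)$. Put $U_i(z)=Cz-g_i^*(z)$, with $C$ large enough that all $U_i$ increase on $[0,1]$. Then $(g_i(m))_i$ maximizes $\sum_iU_i$ on the hyperplane $\sum_i\mu_i=m$, and hence on $\Lambda(\theta)$.

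For the converse, the $g_i$ are Lipschitz and $\sum_ig_i'=1$ a.e. So (21) satisfies (8), and Theorem 1 applies. ∎

### B. The Second-Order AoI Optimum Cannot Be Learned

**Theorem 7.** *Consider the Gilbert-Elliott channels of Section III-B on any box $\Theta$, however small. Suppose that the weights in (10) are not all equal.*

*(a) There is $\delta>0$ such that, for all large $T$, every policy has*

$$\int\big(F_{\rm AoI}(\mu_T,\sigma_T)-F^*\big)\ge\delta,\qquad\text{where }\sigma_{T,i}^2=(\Sigma_T)_{ii}.$$

*(b) For any one policy, the set of $\theta$ at which (12) holds for some $(\mu,\sigma)$ with $F_{\rm AoI}(\mu,\sigma)\le F^*(\theta)$ has measure zero.*

*Proof.* We show that the failure of either part gives a function $\mu\in H^1$ and a set $\Omega$ of positive measure on which (8) holds and $F_{\rm AoI}(\mu,\sigma)=F^*$. Note that (8) always implies $F_{\rm AoI}\ge F^*$, by Lemma 2.

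If (a) fails, there are policies and horizons $T_k\to\infty$ with $\limsup_k\int F_{\rm AoI}\le\int F^*$. The throughputs are at most one, so $\int\operatorname{tr}\Sigma^k$ is bounded. Lemma 5 and Fatou's lemma give an admissible profile with $\int F_{\rm AoI}\le\int F^*$. Equality then holds a.e.

If (b) fails, note that on the set in question $\mu=\lim_T\mu_T$, and $\sigma_i^2$ can be taken equal to the upper limit in (12). The set and these functions are thus measurable. Theorem 3 and Lemma 2 give the required $\Omega$ and a Lipschitz $\mu$.

We now derive a contradiction. All statements below hold a.e. on $\Omega$.

*Form of the optimum.* We have $\mu_i>0$ for all $i$. Put $\zeta=\sum_j\mu_j^2/\alpha_j$. Minimizing (10) over $\sigma$ gives $\sigma_i=v\mu_i^2/(\alpha_i\zeta)>0$ and $\sum_i\sigma_i=v$, so (9) holds. The vector $\mu$ minimizes $v^2/\zeta+\sum_i\alpha_i/\mu_i$ over $\Lambda(\theta)$.

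*No subset constraint is tight.* Suppose that $\sum_{i\in S}\mu_i=m_S$ on a set of positive measure, for a nonempty proper subset $S$. The gradients then agree a.e. on that set, and (9) makes $\nabla m_S$ a positive multiple of $\nabla m$. This is impossible, because for $j\notin S$ we have $\partial m_S/\partial q_j=0<\partial m/\partial q_j$.

*The Lagrange condition.* It follows that $\alpha_i/\mu_i^2+2v^2\mu_i/(\alpha_i\zeta^2)$ does not depend on $i$. Choose $i,j$ with $\alpha_i\ne\alpha_j$. Clearing denominators gives

$$\Xi_0(\mu)+v^2\,\Xi_1(\mu)=0,\tag{22}$$

where

$$\Xi_0=\zeta^2(\alpha_i\mu_j^2-\alpha_j\mu_i^2),\qquad\Xi_1=2\mu_i^2\mu_j^2\Big(\frac{\mu_i}{\alpha_i}-\frac{\mu_j}{\alpha_j}\Big).$$

These are polynomials in the bounded $H^1$ function $\mu$, so (22) may be differentiated a.e. on $\Omega$.

*Changing the channel memory.* Let $\partial=p_1\partial_{p_1}+q_1\partial_{q_1}$. This direction changes the memory of channel 1 and preserves all stationary probabilities. Thus $\partial m=0$, and (9) gives $\partial\mu=0$. Differentiating (22) leaves $\Xi_1(\mu)\,\partial v^2=0$.

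By Lemma 3, $\partial v^2$ is a rational function on $(0,1)^{2N}$ that is negative when all $p_k+q_k<1$. It is therefore nonzero a.e. Hence $\Xi_1=\Xi_0=0$, which means that $\mu_i/\mu_j=\alpha_i/\alpha_j=(\mu_i/\mu_j)^2$. This forces $\alpha_i=\alpha_j$, a contradiction. ∎

The optimal throughputs respond to channel memory, while the total service does not. Any such response creates variance beyond what the channel itself imposes. Part (a) also bounds the worst-case excess cost from below. Part (b) concerns exact attainment, and it does not exclude approximate attainment with convergence that is not uniform in $\theta$.

### C. An Example with an Exact Solution

Let two clients share one i.i.d. channel that is ON with probability $m=(1+\sin\theta)/2$, with $\theta$ uniform on $[-\pi/6,\pi/6]$. Then $\mathcal I_\theta=1$ and $v=m'$, so the variance conditions in (8) reduce to $\sigma_i\ge|\mu_i'|$. Take the cost

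$$(\mu_1-\mu_2)^2+w_1\sigma_1^2+w_2\sigma_2^2,\qquad w_1,w_2>0.$$

Put $\tau=\sqrt{w_1+w_2}/2$, $\nu=(w_1-w_2)/(w_1+w_2)$ and $z=\mu_1-\mu_2$. With known statistics, the optimal average cost is $\tau^2(1-\nu^2)\int v^2$. By Corollary 1, unknown statistics add exactly

$$\min_{|z|\le m}\int\big(z^2+\tau^2(z'+\nu m')^2\big).$$

Without the constraint, the minimizer solves $z=\tau^2(z'+\nu m')'$, with $z'+\nu m'=0$ at both endpoints. The solution is

$$z(\theta)=-\frac{\nu}{2(1+\tau^2)}\Big(\tau^2\sin\theta+\frac{\sqrt3}{2}\,\frac{\tau\sinh(\theta/\tau)}{\cosh(\pi/(6\tau))}\Big).$$

It has $z(0)=0$ and $|z'|\le\frac12\cos\theta$, so $|z|\le\frac14\le m$ and the constraint holds.

Let $\tau\to0$ with $\nu$ fixed. Then $z'\to0$ boundedly in the interior. The ratio between the optimal costs with unknown and known statistics therefore tends to

$$\frac1{1-\nu^2}=\frac{(w_1+w_2)^2}{4w_1w_2},$$

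which is unbounded as the weights become more unequal.

## VII. Related Works

The second-order capacity region, the VWD policy and the objective (10) are due to Guo et al. [1], [2]. Wang and Hou extended the framework to unreliable channels [3] and to multichannel networks [4]. These works take the statistics as given. For $d=0$, Theorem 1 gives the closures of the mean–variance regions in [1] and [3]. Neely [7] used estimation bounds to limit how fast a scheduler without statistics can approach a first-order optimum. That gap vanishes with time, whereas the gap in Theorem 7 does not. For a single average reward, Mandl [12] showed that adaptive control of a Markov chain can match the known-parameter optimum.

The closest earlier ideas come from clinical trials. Hu, Rosenberger and Zhang [8] proved a Cramér–Rao bound on the variance of allocation proportions. Hu, Zhang and He [9] attained it for two treatments and a smooth interior target by tracking a plug-in estimate. Condition (7), the plug-in deficit and the last-use argument in Lemma 6 follow these ideas. Their setting has independent responses and no state. Our additions are controlled Markov dynamics, the joint sufficiency of (6) and (7), and a characterization that derives the regularity of the target instead of assuming it.

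Chen and Lu [10] related the variability of bandit allocations to their sensitivity to the arm means. They determined the worst-case trade-off with regret up to logarithmic factors when regret is sublinear. The variance of the counts is then superlinear in $T$. Theorem 1 treats variance of order $T$, with exact constants. Vakili, Boukouvalas and Zhao [11] proved linear worst-case regret for a different mean–variance criterion, based on per-round rewards.

Theorem 3 follows Le Cam's principle that superefficiency occurs only on null sets [13, Ch. 8]. Sharing rules of the form $g_i(m)$, and their representation by concave utilities, go back to Borch [17].

## VIII. Conclusion

We characterized the second-order capacity region of communicating finite-state networks with an observed state and a smooth, identifiable, unknown parameter. The region is determined by first-order feasibility, conservation laws and one information inequality. The HD policy approaches all of its points on average over the parameter. For Gilbert-Elliott channels, minimal total variance is compatible only with first-order NUM allocations, and the second-order AoI optimum with unequal weights cannot be learned. The resulting optimization is a variational problem over the parameter set. Solving it efficiently for large networks, and extending the theory to hidden channel states, remain open.

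## References

[1] D. Guo, K. Nakhleh, I-H. Hou, S. Kompella, and C. Kam, "A theory of second-order wireless network optimization and its application on AoI," *IEEE INFOCOM*, 2022. arXiv:2201.06486.

[2] D. Guo, K. Nakhleh, I-H. Hou, S. Kompella, and C. Kam, "AoI, timely-throughput, and beyond: A theory of second-order wireless network optimization," arXiv:2407.15983, 2024.

[3] L. Wang and I-H. Hou, "Understanding the fundamental trade-off between age of information and throughput in unreliable wireless networks," *ACM MobiHoc*, 2025. arXiv:2508.12185.

[4] L. Wang and I-H. Hou, "TSDM: A scheduling policy for joint throughput-AoI optimization in multichannel wireless networks," arXiv:2608.05348, 2026.

[5] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Operations Research*, vol. 53, 2005.

[6] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

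[7] M. J. Neely, "A converse result on convergence time for opportunistic wireless scheduling," arXiv:2001.01031, 2020.

[8] F. Hu, W. F. Rosenberger, and L.-X. Zhang, "Asymptotically best response-adaptive randomization procedures," *J. Statist. Plann. Inference*, vol. 136, 2006.

[9] F. Hu, L.-X. Zhang, and X. He, "Efficient randomized-adaptive designs," *Ann. Statist.*, vol. 37, pp. 2543–2560, 2009.

[10] Y. Chen and J. Lu, "Bandit allocational instability," arXiv:2602.07472, 2026.

[11] S. Vakili, A. Boukouvalas, and Q. Zhao, "Decision variance in risk-averse online learning," *IEEE CDC*, 2019.

[12] P. Mandl, "Estimation and control in Markov chains," *Adv. Appl. Probab.*, vol. 6, 1974.

[13] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[14] J. Komlós, "A generalization of a problem of Steinhaus," *Acta Math. Acad. Sci. Hungar.*, vol. 18, 1967.

[15] K. O. Friedrichs, "The identity of weak and strong extensions of differential operators," *Trans. Amer. Math. Soc.*, vol. 55, 1944.

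[16] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[17] K. Borch, "Equilibrium in a reinsurance market," *Econometrica*, vol. 30, 1962.
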